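# ON SHARED ADJACENCY: THE LIMITS OF FAIR EDGE REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighting existing edges is a common way to reduce bias in graph neural networks. FairAdj (Li et al., 2021) learns one stochastic adjacency matrix and applies it at every layer. We ask how fair the best such matrix is, and what is lost by sharing it across layers. Let $W$ be the earth mover's distance between two sensitive groups in the graph. We prove that the optimal group gaps, summed over all depths, never exceed $(W-1)/2$, and that the worst case at depth $L$ is exactly $\min\{1,(W-1)/(2L)\}$. One minimum-cost flow achieves these bounds without looking at the features. A second construction makes the intra and inter score distributions agree within $W/(L+1)$ for nonlinear networks, again with the best constant. Sharing has an unbounded price: on a path with $N$ vertices, two separate matrices can remove all bias while a shared matrix needs $N/4$ layers. Finally, the best shared matrix is a maximum-flow problem at depth one and is NP-hard to approximate at every larger depth.

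## 1 INTRODUCTION

Link predictors trained on social graphs tend to favor pairs from the same demographic group. Li et al. (2021) formalized the opposite requirement as *dyadic fairness*: the score of a pair should be independent of whether its endpoints share a sensitive attribute. Their algorithm, FairAdj, pursues it without creating links. It searches the row-stochastic matrices supported on the given graph for a single matrix $P$, which then drives every layer of the encoder.

They observed that this restriction can leave a residual bias, and that the search becomes difficult with several layers. Their bounds, like later refinements, describe a *given* matrix and contain an additive term for the spread of the features. Such bounds do not say whether a residual bias is due to the graph, the depth, the optimizer, or the decision to use the same matrix repeatedly.

In this paper we study the *best* matrix. Reweighting for fairness amounts to designing a Markov chain that merges the two groups. Separate matrices give a chain that may change its rule at each step. A shared matrix must treat everything that passes through a vertex alike, whenever it arrives.

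We first show that the average distance over which one group must be moved to cover the other determines exactly what a shared matrix can guarantee. The guarantee involves no graph size, degree or spectral gap, and it has no additive feature term. We then show that sharing can delay exact fairness from depth two to a depth linear in the number of vertices. Among graphs that $r$ separate matrices make exactly fair, the worst shared gap at large depth $L$ is $(1+o(1))\,r/L$ as $r$ grows. Last, we give the algorithm behind the guarantee and prove that the two-layer problem posed by FairAdj is NP-hard.

## 2 RELATED WORK

We review the closest results and indicate which tools we borrow.

**Bias in Message Passing.** Li et al. (2021) bound the gap between group means after aggregation by a multiple of the initial gap plus a within-group deviation. Kose & Shen (2023) prove a bound of this form for attention and minimize its leading coefficient. Kose & Shen (2024) treat link prediction with several groups. Kariotakis & Konar (2026) replace the deviation by a covariance term and cover sigmoid link probabilities. Their method equalizes means by a global projection, which is not an edge reweighting. To our knowledge, this line of work has not determined the optimum over reweightings, its dependence on depth, or the effect of sharing.

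**Designing Markov Chains.** Boyd et al. (2004) optimize edge weights for fast mixing. Olesker-Taylor & Zanetti (2021) construct chains that approximately mix in $O(\mathrm{diam}^2\log N)$ steps, and time-varying chains that mix exactly in $2\,\mathrm{diam}$ steps. Chen et al. (2021) study steering to a prescribed distribution. We only need two given distributions to meet, and this removes the dependence on both the diameter and $N$.

**Flows and Partitions.** Turning an acyclic flow into a random walk is classical (Lyons & Peres, 2016). The identity in our Lemma A.1 is a signed version of the conservation equation for exit frequencies (Lovász & Winkler, 1995). Theorem 4.3 uses the shifting technique of Baker (1994), where a generic low-diameter decomposition (Bartal, 1996) would lose a factor $\log N$. Its clusters resemble the fairlets of Chierichetti et al. (2017), which also come from a minimum-cost flow. Our reduction exploits the proportional splitting that makes the pooling problem hard (Alfaki & Haugland, 2013).

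## 3 PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N$ vertices and hop distance $d$. Write $B_r(A)$ for the vertices within distance $r$ of a set $A$. A row-stochastic matrix $P$ is *admissible* if $P_{vu}=0$ whenever $d(v,u)>1$. This is the feasible set of FairAdj, self-loops included.

The sensitive attribute partitions $\mathcal V$ into nonempty groups $S_0,S_1$. Let $U_0,U_1$ be their uniform distributions, as row vectors, and put $s=U_0-U_1$. The earth mover's distance $W$ is the minimum of $\mathbb E\,d(v,u)$ over couplings of $v\sim U_0$ and $u\sim U_1$. Equivalently,

$$W=\min\Big\{\sum_{(v,u)}f_{vu}\;:\;f\ge0,\ \operatorname{div}f=s\Big\},\qquad \operatorname{div}f:=\sum_{(v,u)}f_{vu}(e_v-e_u),\tag{1}$$

where $(v,u)$ ranges over both orientations of each edge. The groups are disjoint, so $W\ge1$.

For a stochastic matrix $T$, define its *group gap* $\delta(T)=\frac12\|sT\|_1$.

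**Definition 3.1.** The *shared* and *layerwise* optima at depth $L\ge1$ are the following minima over admissible matrices:

$$\delta^{\rm sh}_L=\min_P\delta(P^L),\qquad \delta^{\rm lw}_L=\min_{P_1,\dots,P_L}\delta(P_1\cdots P_L).$$

Both are nonincreasing in $L$. Also $\delta_L^{\rm lw}\le\delta_L^{\rm sh}$, with equality at $L=1$.

To measure dyadic fairness, draw two independent uniform vertices and score their embeddings with a symmetric decoder $g$. Compare the score given $S(v)=S(u)$ with the score given $S(v)\ne S(u)$, where $S(\cdot)$ is the sensitive attribute. Let $\Delta_{\rm DP}$ be the absolute difference of their means, and $\Delta_{\rm TV}$ the total variation distance between their laws. Dyadic fairness in the sense of Li et al. is $\Delta_{\rm TV}=0$. Put

$$\kappa=\frac{\big||S_0|^2-|S_1|^2\big|}{|S_0|^2+|S_1|^2},\qquad F(t)=\kappa t+(1-\kappa)t^2 .$$

Thus $F(t)\le t$ on $[0,1]$, and $F(t)=t^2$ for groups of equal size.

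**Proposition 3.1.**

(a) Let $Z=TX$, where the rows of $X$ have norm at most $Q$, and let $g(z,z')=z^\top\Sigma z'$ with $\Sigma$ symmetric. The group means of $Z$ differ by at most $2Q\delta(T)$, with equality for some scalar feature. Moreover $\Delta_{\rm DP}\le2Q^2\|\Sigma\|_2F(\delta(T))$. For equal groups and $\Sigma=I$, we have $\Delta_{\rm DP}=\frac12\|sZ\|_2^2$.

(b) If the embedding distributions of the groups are at total variation distance $t$, then $\Delta_{\rm TV}\le F(t)$ for every symmetric decoder. For equal groups, some decoder attains equality.

So $\delta$ is exactly the normalized worst-case gap between group means under linear aggregation.

## 4 HOW SHARING AFFECTS FAIRNESS

In this section we settle a single layer, then prove the guarantee for shared matrices and measure the price of sharing. We close with nonlinear networks and multiple groups. All proofs are in Appendix A.

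**Proposition 4.1.** For every $L$,

$$\delta_L^{\rm lw}\ \ge\ \max_{A\subseteq S_0}\big[U_0(A)-U_1(B_{2L}(A))\big].$$

For $L=1$ equality holds, and one maximum flow gives an optimal matrix.

**Theorem 4.1.** On every graph,

$$\sum_{L\ge1}\delta_L^{\rm sh}\le\frac{W-1}{2},\qquad\text{and hence}\qquad\delta_L^{\rm sh}\le\frac{W-1}{2L}.\tag{2}$$

Algorithm 1 produces matrices satisfying both bounds in polynomial time. For every $L\ge1$ and $w\ge1$, the supremum of $\delta_L^{\rm sh}$ over graphs with $W\le w$ equals $\min\{1,(w-1)/(2L)\}$. This remains true for trees with equal groups.

**Remark 1.** The first inequality says that $W-1$ is a single budget for all depths. A graph can be nearly extremal at a chosen depth, but not at many widely separated depths.

Combining the theorem with Proposition 3.1(a) gives a bound on the quantity that FairAdj minimizes.

**Corollary 4.1.** For equal groups and each $L$, there is an admissible $P$ such that $Z=P^LX$ satisfies

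$$\Delta_{\rm DP}\le Q^2\|\Sigma\|_2\,\frac{(W-1)^2}{2L^2}$$

simultaneously for all features of norm at most $Q$ and all symmetric $\Sigma$.

The extremal graphs in Theorem 4.1 are also hard for separate matrices. The next result shows that a shared matrix can do almost as badly on graphs where separate matrices are perfect.

**Theorem 4.2.**

(a) Let $N\ge4$ be even, and give the path $1,\dots,N$ the attributes $0\,(01)^{N/2-1}\,1$. Then $\delta^{\rm lw}_2=0$. Yet for the scalar feature $x_v=v$, whose group means initially differ by less than $3$, every admissible $P$ satisfies

$$(U_1-U_0)P^Lx\ \ge\ 1-4L/N .$$

(b) Let $R(r,L)$ be the supremum of $\delta_L^{\rm sh}$ over graphs with $\delta_r^{\rm lw}=0$. For $L\ge r\ge2$,

$$\frac{r}{32L}\le R(r,L)\le\frac{r-1/2}{L},\qquad\text{and}\qquad\liminf_{L\to\infty}L\,R(r,L)\ge\Big(\sqrt{r-1}-\sqrt{1/2}\Big)^2 .$$

The lower bounds hold on paths with equal groups.

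**Remark 2.** Each lower bound uses one scalar feature, fixed before $P$ is chosen. It therefore applies to methods that see the features, including FairAdj. The feature is nonnegative, so ReLU activations do not change the example. The obstruction is that separate matrices can move interleaved groups through each other. Under a shared matrix on a path, two walkers can be coupled so that the one behind never gets more than one step ahead.

We now pass from means to distributions, and from linear aggregation to networks of the form

$$H^{(0)}=X,\qquad H_v^{(l)}=\varphi_l\Big(\sum_uP_{vu}\,\psi_l(H_u^{(l-1)})\Big),\quad l=1,\dots,L,\tag{3}$$

with arbitrary maps $\varphi_l,\psi_l$. This class contains the layers analyzed by Li et al. It excludes skip connections that bypass $P$.

**Theorem 4.3.** For each $L$, one can compute in polynomial time an admissible $0/1$ matrix $P$ such that, for all features, all networks (3) and all symmetric decoders,

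$$\Delta_{\rm TV}\le\frac{W}{L+1},\qquad\text{and, for equal groups,}\qquad\Delta_{\rm TV}\le\Big(\frac{W}{L+1}\Big)^2 .$$

For no $L$ can the first bound be multiplied by a constant below one, even if all admissible matrices are allowed. The order $(W/L)^2$ in the second bound is also optimal.

**Remark 3.** Total variation controls every threshold and the sigmoid link probability at once. No Lipschitz constant, weight norm or covariance appears, so the guarantee survives any later training with $P$ fixed.

With more than two groups, graph size still plays no role, but the number of groups does.

**Theorem 4.4.** Let the groups be $S_0,\dots,S_k$, and let $W$ be the largest earth mover's distance from some $U_i$ to $U_0$. There are symmetric nonnegative weights $A$ on edges and self-loops whose normalization $P=D^{-1}A$ satisfies, for all $L$,

$$\max_i\tfrac12\|(U_i-U_0)P^L\|_1\le W\sqrt{\frac{k}{2L+1}} .$$

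For each $k$ there is a graph with $W\le3/2$ on which the left side is at least $1/2-2L/k$ for every admissible $P$.

Hence, for $W\le 3/2$ and any fixed target gap below $1/2$, the worst-case depth is $\Theta(k)$.

## 5 COMPUTING FAIR GRAPH CONNECTIONS

The construction behind Theorem 4.1 starts from an optimal transport flow and discards its long paths. It then folds the remainder toward its middle: early vertices aggregate along the flow, and late vertices aggregate against it. A parity rule ensures that each edge is used by exactly one endpoint. To *peel* a directed path means to subtract its smallest flow value from all its arcs. That value is the weight of the path.

> **Algorithm 1: Shared adjacency from a transport flow**
>
> **Input:** graph, groups, depth $L$.
>
> 1. Solve (1) with a flow supported on a forest. Let $c:\mathcal V\to\{0,1\}$ properly color this forest.
> 2. While the support has a directed path with at least $2L$ arcs, peel a longest one.
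> 3. Split the peeled paths with exactly $2L$ arcs by the color of their first vertex. Let $\sigma$ be the color of the lighter class. Add the other class back, and call the resulting flow $h$.
> 4. Let $t(v)$ be the largest length of a directed path in the support of $h$ that ends at $v$. Define $\lambda(v)$ so that $\lambda(v)+L$ is the member of $\{t(v),t(v)+1\}$ with the parity of $c(v)+\sigma+1$.
> 5. Distribute row $v$ of $P$ over the neighbors $u$ with $|\lambda(u)|<|\lambda(v)|$, in proportion to $h_{vu}+h_{uv}$. If these values sum to zero, set $P_{vv}=1$.
>
> **Output:** $P$.

The algorithm is optimal in the worst case. Optimality on every instance is impossible in polynomial time unless P = NP.

**Theorem 5.1.** There is an absolute constant $c_0>0$ such that, for every fixed $L\ge2$, it is NP-hard to distinguish between the following cases:

- some admissible $0/1$ matrix has $\delta(P^L)=0$;
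- $\delta_L^{\rm sh}\ge c_0$.

This holds for equal groups, and on graphs with $\delta_L^{\rm lw}=0$.

**Remark 4.** With one-hot features, identity weights and ReLU activations, the deterministic encoder outputs $Z=P^L$. By Proposition 3.1(a), the fairness loss of FairAdj, Eq. (6) of Li et al., is then $\frac14\|sP^L\|_2^4$. Deciding whether its minimum is zero is therefore NP-hard already at their depth $L=2$.

## 6 A WORKED EXAMPLE

Take the six-vertex path with attributes $0,0,1,0,1,1$. Its optimal flow has edge values $\frac13(1,2,1,2,1)$, so $W=7/3$. Peeling gives one path of length five and two of length one, each of weight $1/3$. Algorithm 1 guarantees gaps $\frac13,\frac13,0$ at depths $1,2,3$, which add up to $(W-1)/2$. Proposition 4.1 with $A=\{1,2\}$ shows that the first value is optimal.

The second is not. Set $P_{12}=P_{23}=P_{65}=P_{54}=1$ and $P_{34}=P_{43}=(1+\sqrt5)/4$, with the remaining weight on self-loops. The vector $e_3-e_4$ is a left eigenvector with eigenvalue $\theta=(1-\sqrt5)/2$, and

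$$3sP^2=(1+\theta-\theta^2)(e_3-e_4)=0 .$$

On a particular graph, exact fairness can thus come from algebraic cancellation between different arrival times.

## 7 CONCLUSION

We determined the worst-case fairness of a shared adjacency matrix in terms of the transport distance between two groups. We also showed that sharing can cost a factor linear in the graph size in depth, and that the best shared matrix is hard to find. These results concern fairness alone. The constructions merge information from nearby vertices, and we make no claim about predictive accuracy. For three or more groups, we do not know whether the rate $L^{-1/2}$ in Theorem 4.4 can be improved to $L^{-1}$.

## REFERENCES

- M. Alfaki and D. Haugland. Strong formulations for the pooling problem. *J. Global Optimization*, 2013.
- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.
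- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
- S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.
- Y. Chen, T. Georgiou, and M. Pavon. Optimal steering to invariant distributions for networks flows. arXiv:2102.12628, 2021.
- F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. *NeurIPS*, 2017.
- E. Kariotakis and A. Konar. FairProp: Fair node representation learning via differentiable propagation layers. arXiv:2610.06484, 2026.
- O. D. Kose and Y. Shen. FairGAT: Fairness-aware graph attention networks. arXiv:2303.14591, 2023.
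- O. D. Kose and Y. Shen. FairWire: Fair graph generation. arXiv:2402.04383, 2024.
- P. Li, Y. Wang, H. Zhao, P. Hong, and H. Liu. On dyadic fairness: Exploring and mitigating bias in graph connections. *ICLR*, 2021.
- L. Lovász and P. Winkler. Mixing of random walks and other diffusions on a graph. *Surveys in Combinatorics*, 1995.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.
- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

## A PROOF

Throughout, row $v$ of $P^L$ is viewed as the law after $L$ steps of a walker started at $v$.

### A.1 Proposition 3.1

Assume $|S_0|\ge|S_1|$. Put $a=|S_0|^2/(|S_0|^2+|S_1|^2)$ and $b=1-a$, so that $a-b=\kappa$ and $2b=1-\kappa$. As in the proof of Proposition 4.1 of Li et al., every symmetric bilinear form $B$ satisfies

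$$aB(p,p)+bB(q,q)-B(p,q)=B\big(p-q,\ \kappa p+b(p-q)\big).\tag{4}$$

(a) Let $p,q$ be the group means. Then $\|p\|_2\le Q$ and $\|p-q\|_2\le Q\|sT\|_1$, with equality for $x_u=Q\operatorname{sign}((sT)_u)$. Apply (4) with $B=g$.

(b) Let $p,q$ be the embedding laws. For a set $E$ of scores, let $B$ integrate $\mathbf 1\{g(z,z')\in E\}-\frac12$ against the product of its arguments. The left side of (4) is the intra probability of $E$ minus its inter probability. The right side has absolute value at most $\frac12\cdot2t\,(\kappa+2bt)=F(t)$. If $\kappa=0$, equality holds for $E=\{1\}$ and $g(z,z')=\epsilon(z)\epsilon(z')$, where $\epsilon\in\{\pm1\}$ is the sign of $p-q$. ∎

### A.2 Proposition 4.1

After $L$ steps, every walker from $A$ lies in $B_L(A)$. Only walkers from $B_{2L}(A)$ can lie there. This proves the lower bound.

By max-flow min-cut, which is the finite case of Strassen (1965), some coupling of $U_0,U_1$ has

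$$\Pr[d(v,u)>2]=\max_{A\subseteq S_0}\big[U_0(A)-U_1(B_2(A))\big].$$

Send each pair with $d(v,u)\le2$ to a common vertex within distance one of both, and leave other pairs in place. Define each row of $P$ as the conditional law of that vertex's destination. The groups are disjoint, so each row is defined once. The two destinations couple $U_0P$ and $U_1P$, and differ only if $d(v,u)>2$. ∎

### A.3 Theorem 4.1

**Lemma A.1.** Let $h\ge0$ be a flow, and let $\lambda:\mathcal V\to\{-L,\dots,L\}$. Suppose $\lambda(u)-\lambda(v)$ is positive and odd whenever $h_{vu}>0$. Then the matrix in Step 5 satisfies $(\operatorname{div}h)P^L=0$.

*Proof.* By parity, the endpoints of a used arc have different values of $|\lambda|$. Say that the endpoint with the larger value *owns* the arc. Since $\lambda$ increases along the arc, an owning tail has $\lambda<0$ and an owning head has $\lambda>0$.

Let $m(v)$ be the total flow on arcs owned by $v$, and put $q_v=-\operatorname{sign}(\lambda(v))\,m(v)$. In $q(I-P)=\sum_vq_v(e_v-e_vP)$, an arc $(v,u)$ contributes $h_{vu}(e_v-e_u)$ if its tail owns it. It contributes $-h_{vu}(e_u-e_v)$ if its head owns it. Hence

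$$q(I-P)=\operatorname{div}h .$$

Vertices that own nothing are absorbing, and these include all vertices with $\lambda=0$. Every step from any other vertex lowers $|\lambda|$. So $P^{L+1}=P^L$, and $(\operatorname{div}h)P^L=q(P^L-P^{L+1})=0$. ∎

*A forest solution.* Suppose the support of an optimal flow contains a cycle, ignoring orientations. A small amount can be pushed around it in either direction, so optimality forces the cost to stay constant. The cycle therefore has arcs in both directions, and we may push until one vanishes. Repeating this gives Step 1 in polynomial time.

*The decomposition.* Continue the peeling of Step 2 until no flow remains, breaking ties independently of $L$. Each round deletes an arc. We obtain paths with lengths $\ell_1\ge\ell_2\ge\dots\ge1$ and weights $w_j$.

A longest path starts at a vertex with no incoming flow and ends at one with no outgoing flow. These vertices have divergence at least $w_j$ and at most $-w_j$, respectively. So round $j$ lowers the total positive divergence by exactly $w_j$. It follows that

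$$\sum_jw_j=1,\qquad\sum_jw_j\ell_j=W.\tag{5}$$

*The parity rule.* Let $h'$ be the flow left once all paths with $\ell_j>2L$ are peeled. Its support has no directed path longer than $2L$. Define the *type* of a directed path of length $2L$ in this support as the color of its first vertex.

Paths of different types are vertex-disjoint. Indeed, a common vertex at different positions would give a longer path by concatenation, and a common vertex at the same position would force equal types.

The flow $h$ is $h'$ minus the peeled paths of type $\sigma$. Its support contains no length-$2L$ path of type $\sigma$. Such a path would also survive the removal of the other type, contradicting the termination of Step 2.

If $t(v)=2L$, then $v$ ends a path of type $c(v)$. So $c(v)=1-\sigma$, and Step 4 gives $\lambda(v)=L$. If $t(v)<2L$, then $\lambda(v)\le L$ directly. Thus $\lambda$ takes values in $\{-L,\dots,L\}$. Along a used arc $(v,u)$,

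$$\lambda(u)+L\ge t(u)\ge t(v)+1\ge\lambda(v)+L,$$

and the two labels have opposite parity. Lemma A.1 therefore applies.

*The upper bounds.* The vector $s-\operatorname{div}h$ is a sum of terms $w_j(e_{\rm start}-e_{\rm end})$ over the discarded paths. Stochastic matrices contract the $\ell_1$ norm, so

$$\delta(P^L)\le\varepsilon_L:=\sum_jw_j\Big(\mathbf 1\{\ell_j>2L\}+\tfrac12\mathbf 1\{\ell_j=2L\}\Big).$$

For each $j$, the bracket sums over $L\ge1$ to $(\ell_j-1)/2$. By (5), $\sum_L\varepsilon_L=(W-1)/2$. Since $\varepsilon_L$ is nonincreasing, $L\varepsilon_L\le(W-1)/2$.

*Sharpness.* Take a path with attributes $(01)^n$, where $n\ge L$. Attach $M$ leaves of group $0$ to vertex $1$, and $M$ leaves of group $1$ to vertex $2L$. Put $\theta=M/(M+n)$.

Match leaves with leaves at distance $2L+1$, and path vertices in adjacent pairs. This gives $W\le1+2L\theta$. If $A$ is the set of group-$0$ leaves, then $B_{2L}(A)$ contains only $L$ vertices of group $1$. Proposition 4.1 gives $\delta_L^{\rm sh}\ge\theta-L/(M+n)$. For $w>1$, let $M+n\to\infty$ with $\theta$ approaching $\min\{1,(w-1)/(2L)\}$ from below. The case $w=1$ follows from (2). ∎

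### A.4 Theorem 4.2

**Lemma A.2.** Let $P$ be admissible on a path, and let $x$ be nondecreasing and $1$-Lipschitz. Then $(P^Lx)_{v+1}\ge(P^Lx)_v-1$ for all $v$ and $L$.

*Proof.* Start walkers $a$ at $v$ and $b$ at $v+1$. Move them alternately according to $P$, with $a$ first, until they occupy the same vertex. Only one walker moves at a time, by at most one, so $a$ stays strictly left of $b$ until then.

At the meeting, $a$ has made $i$ steps and $b$ has made $j\in\{i-1,i\}$ steps. From then on give them one common trajectory drawn from $P$, so that $a_{i+t}=b_{j+t}$. Each walker separately is a Markov chain with matrix $P$.

If they do not meet in the first $2L$ moves, then $a_L<b_L$. Otherwise $b_L\in\{a_L,a_{L+1}\}$. In both cases $b_L\ge a_L-1$, so $x_{b_L}\ge x_{a_L}-1$. Take expectations. ∎

*Separate matrices.* Consider the path with attributes $0^K(01)^n1^K$, where $K,n\ge1$. We claim $\delta_{K+1}^{\rm lw}=0$.

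Define the height of an edge as the number of zeros minus the number of ones to its left. Heights are nonnegative, with maximum $K+1$. Each edge of maximum height has a $0$ on its left and a $1$ on its right, so these edges are disjoint. Exchanging their endpoints is an admissible permutation. It lowers their heights by two and leaves all other heights unchanged.

While the maximum is at least two, this operation keeps the heights nonnegative and lowers the maximum by one. After $K$ operations the arrangement is $(01)^{K+n}$. One more matrix merges adjacent pairs, which proves the claim.

*Part (a).* Here $K=1$. Put $y=P^Lx$. By Lemma A.2, each of the $N/2-1$ interior pairs contributes at least $-1$ to $\sum_{S_1}y-\sum_{S_0}y$. The two ends contribute $y_N-y_1\ge N-1-2L$. The total is at least $N/2-2L$. Divide by $N/2$.

*Part (b).* If $\delta_r^{\rm lw}=0$, both groups reach a common distribution in $r$ steps, so $W\le2r$. Theorem 4.1 gives the upper bound.

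For the lower bounds, take $K=r-1$ and $n\ge L$. Let $x_v$ be $v$ clipped to the interval $[K+L,\ K+2n+1-L]$, which has length $z=2n-2L+1$. Then $y=P^Lx$ equals the lower endpoint on the first $K$ vertices and the upper endpoint on the last $K$. By Lemma A.2,

$$\sum_{S_1}y-\sum_{S_0}y\ge Kz-n.$$

Since $|sP^Lx|\le z\,\delta(P^L)$, we obtain

$$\delta_L^{\rm sh}\ge\frac{K-n/z}{K+n}.$$

For $n=3L$ and $L\ge r\ge2$, this is at least $(r-7/4)/(4L)\ge r/(32L)$. For $n=\lceil L/(1-\theta)\rceil$ with $\theta=(2K)^{-1/2}$, the right side multiplied by $L$ tends to

$$(1-\theta)\Big(K-\frac1{2\theta}\Big)=\Big(\sqrt K-\sqrt{1/2}\Big)^2.\qquad∎$$

### A.5 Theorem 4.3

*Construction.* Take an optimal flow supported on a forest, and root each tree. Classify the edges by the depth of their child endpoint modulo $L+1$. Some class carries total flow at most $W/(L+1)$. Deleting it leaves rooted trees $C$ of height at most $L$.

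Let $\tau$ send each vertex to its parent in its new tree and fix the new roots. Set $P_{v,\tau(v)}=1$. The sum $s(C)$ is the net flow leaving $C$, and each deleted edge touches two trees. Hence

$$\delta(P^L)=\tfrac12\sum_C|s(C)|\le\frac W{L+1}.$$

Any network (3) gives $H_v^{(L)}=\Phi(X_{\tau^L(v)})$ for a single map $\Phi$. The embedding laws are therefore images of $U_0P^L$ and $U_1P^L$ under one map, and their distance is at most $\delta(P^L)$. Apply Proposition 3.1(b).

*Sharpness.* We use the linear network with one-hot features, whose embeddings $z_v$ are the rows of $P^L$.

Let $S_0=\{o\}$. Attach $M$ paths of length $L$ to $o$, and attach $M$ leaves to the far end of each. Put all these vertices in $S_1$, so that $W\le L+1$. The embedding of a leaf is supported in its own branch, excluding $o$. So leaves from at most one branch can have embedding $z_o$.

The fraction of $S_1$ with embedding $z_o$ is thus at most $(L+1)/(L+M)$. Use the decoder that indicates whether either endpoint has embedding $z_o$. Its inter mean is $1$. Its intra mean tends to $0$ as $M\to\infty$, uniformly in $P$. So $\Delta_{\rm TV}\to1$, while $W/(L+1)\le1$.

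For equal groups, take the paths of Theorem 4.2(b) with $n=3L$, on which $W\le2r$. Each embedding has $\ell_1$ norm one, so the distance between the embedding laws is at least $\delta(P^L)\ge r/(32L)$. Proposition 3.1(b) gives a decoder with $\Delta_{\rm TV}\ge(W/(64L))^2$. ∎

### A.6 Theorem 4.4

*Upper bound.* Orient the edges arbitrarily. For $1\le i\le k$, let $f_i$ be an optimal flow from $U_i$ to $U_0$, viewed as a signed function on edges. Give edge $e$ the weight $A_e=\sum_i|f_i(e)|$. Give each vertex a self-loop equal to its total incident edge weight.

Every vertex has nonzero divergence in some $f_i$, so all degrees $D_v$ are positive. Also $\sum_vD_v\le4kW$. The matrix $P=D^{-1}A$ is self-adjoint for $\langle x,y\rangle=\sum_vD_vx_vy_v$. Its diagonal entries equal $1/2$, so its spectrum lies in $[0,1]$.

Let $\|x\|_\infty\le1$ and $y=P^Lx$. Write $\nabla_ey$ for the difference of $y$ along $e$. Then

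$$\sum_eA_e(\nabla_ey)^2=\langle y,(I-P)y\rangle\le4kW\max_{0\le t\le1}t^{2L}(1-t)\le\frac{4kW}{2L+1}.$$

By Cauchy–Schwarz and $|f_i(e)|\le A_e$,

$$|(U_i-U_0)y|=\Big|\sum_ef_i(e)\nabla_ey\Big|\le\sqrt W\,\sqrt{\frac{4kW}{2L+1}} .$$

Maximize over $x$ and divide by two.

*Lower bound.* Let $S_0$ be the hypercube $\{0,1\}^k$. For each cube vertex $x$ and each $i$ with $x_i=1$, attach a leaf of group $i$ to $x$. Moving each such leaf to the cube and flipping coordinate $i$ with probability $1/2$ shows that $W\le3/2$. Give each leaf the coordinates of its cube vertex.

Fix $P$. Let $n_i(x)$ be the expected number of changes of coordinate $i$ in $L$ steps from the cube vertex $x$, so that $\sum_in_i(x)\le L$. For some $i$, the averages $\alpha$ and $\beta$ of $n_i$ over $\{x_i=1\}$ and $\{x_i=0\}$ satisfy $\alpha+\beta\le2L/k$.

A walker from a leaf at $x$ must visit $x$ before changing any coordinate. So it changes coordinate $i$ with probability at most $n_i(x)$. The final coordinate $i$ therefore equals $1$ with probability at least $1-\alpha$ from $U_i$, and at most $(1+\beta)/2$ from $U_0$. The difference is at least $1/2-2L/k$. ∎

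### A.7 Theorem 5.1

We use the following result of Alimonti & Kann (2000), in the gap form given by the PCP theorem (Arora et al., 1998). There is $\eta>0$ such that, given an $n$-vertex graph $J$ of maximum degree three and an integer $k\le n$, it is NP-hard to distinguish $\operatorname{vc}(J)\le k$ from $\operatorname{vc}(J)\ge k+\eta n$. Here $\operatorname{vc}$ is the minimum size of a vertex cover. Since $L$ is fixed, we may assume $n\ge8L$. Let $m\le 3n/2$ be the number of edges of $J$.

*Construction.* Group $0$ consists of the vertices of $J$, one vertex for each edge of $J$, and two paths $a_2,\dots,a_{2L-1}$ and $b_1,\dots,b_{2L-1}$. Join each edge-vertex to its two endpoints. Join each vertex of $J$ to $a_2$ and to $b_1$.

Group $1$ consists of $m+k+2L-2$ leaves at $a_{2L-1}$ and $n-k+2L-1$ leaves at $b_{2L-1}$. Both groups have size $N_0=m+n+4L-3\le3n$.

*Completeness.* Take a cover $C$ of size exactly $k$. Send each edge-vertex to an endpoint in $C$. Send $C$ to $a_2$, and the other vertices of $J$ to $b_1$. Direct the two paths and their leaves toward $a_L$ and $b_L$, and make these two vertices absorbing.

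After $L$ steps, $a_L$ holds $m+k+2L-2$ walkers of each group, and $b_L$ holds $n-k+2L-1$ of each. Hence $\delta(P^L)=0$.

Separate matrices achieve this without a cover. In the first step, send any $k$ vertices of $J$ to $a_2$, the others to $b_1$, and each edge-vertex to any endpoint. In later steps, send all vertices of $J$ to $a_2$. Treat the paths and leaves as before. So $\delta_L^{\rm lw}=0$ on every instance.

*Soundness.* Fix an admissible $P$, and start one walker at each vertex. Put $\Lambda=N_0\,\delta(P^L)$, and put $p_v=P_{v,a_2}$ for each vertex $v$ of $J$. In any set, the expected final numbers of walkers from the two groups differ by at most $\Lambda$.

Let $R_a$ consist of $a_L,\dots,a_{2L-1}$ and their leaves, and define $R_b$ likewise. Each group-$1$ walker finishes in the region where it started.

The only group-$0$ walkers that can reach $R_b$ start on the $b$-path or at a vertex $v$ of $J$. In the latter case the first step must go to $b_1$, which has probability at most $1-p_v$. Thus

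$$n-k+2L-1-\Lambda\le2L-1+\sum_v(1-p_v),\qquad\text{that is,}\qquad\sum_vp_v\le k+\Lambda .$$

A walker from the edge-vertex $\{u,v\}$ cannot reach $R_b$. It reaches $R_a$ only if its second step goes to $a_2$, which has probability at most $\max(p_u,p_v)$. No group-$1$ walker ends outside $R_a\cup R_b$, so

$$\sum_{\{u,v\}\in E(J)}\big(1-\max(p_u,p_v)\big)\le\Lambda .$$

Choose $\theta$ uniformly from $[0,1]$. Take all $v$ with $p_v>\theta$, and add one endpoint of each uncovered edge. By the last two displays, this cover has expected size at most $k+2\Lambda$. If $\operatorname{vc}(J)\ge k+\eta n$, it follows that

$$\delta(P^L)\ge\frac{\eta n}{2N_0}\ge\frac\eta6=:c_0.\qquad∎$$
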